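# A Sharp Threshold for the Spectral Hypergraph Bounds on the Clique Number of Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rota Bulò and Pelillo extended Wilf's spectral bounds on the clique number to a hierarchy, whose $k$th level uses the leading eigenpair of the hypergraph formed by the $k$-cliques and the $(k+1)$-cliques. This work determines when the hierarchy becomes exact on the random graph $G(n,p)$ with $p$ fixed. With high probability, the rounded upper bound first equals the clique number at level $\lceil\log_{1/p}n-\log_{1/p}\log_{1/p}n+o(1)\rceil$, which is half the clique number up to an additive constant. Below this threshold the lower bound is only $k+O(1)$. Outside the narrow ranges of $n$ in which the clique number changes value, the lower bound becomes exact at the same threshold, because there the Perron eigenvector concentrates on a single maximum clique.

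## 1 Introduction

Let $G$ be a graph on $n$ vertices. A *$k$-clique* is a set of $k$ pairwise adjacent vertices, and the *clique number* $\omega$ is the largest $k$ for which one exists. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$.

Wilf [1,2] bounded $\omega$ from both sides using the leading eigenpair of the adjacency matrix. Rota Bulò and Pelillo [3] made these bounds the first level of a hierarchy, by means of the extension of the Motzkin–Straus theorem [4] due to Sós and Straus [5]. Let $H_k$ be the $(k+1)$-uniform hypergraph with a vertex for each $k$-clique and, for each $(k+1)$-clique, an edge made of its $k$-subsets. Let $\rho(H_k)$ be the spectral radius of its adjacency tensor [6,7], and put $\lambda_k=\rho(H_k)/k!$. A *Perron eigenvector* is a nonnegative eigenvector for $\rho(H_k)$ of unit $(k+1)$-norm.

**Theorem 1 (Rota Bulò–Pelillo).** *Let $1\le k\le\omega$ and let $\mathbf x$ be a Perron eigenvector of $H_k$. Then $B_k\le\omega\le U_k$, where*
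$$U_k=\lambda_k+k,\qquad B_k=\psi_k^{-1}\!\left(\frac{\lambda_k}{\|\mathbf x\|_k^{k+1}}\right),$$
*and $\psi_k(y)=(y-k)\binom yk^{-1/k}$, which is increasing for $y\ge k$.*

Both bounds are trivially exact at $k=\omega$. Their cost grows quickly with $k$, so one wants to know how early they become exact. In [3] they were studied experimentally on random graphs.

From now on $G=G(n,p)$, where $0<p<1$ is fixed, and we also fix $0<\varepsilon\le1/10$. Put
$$b=1/p,\qquad L=\log_bn,\qquad \kappa=L-\log_bL,\qquad z=2\kappa+2\log_b(e/2)+1 .$$
It is classical [8,9] that with high probability (w.h.p.)
$$\lfloor z-\varepsilon/2\rfloor\le\omega\le\lfloor z+\varepsilon/2\rfloor .\tag{1}$$
We call $n$ *generic* if $z$ is at distance at least $\varepsilon$ from every integer. In that case $\omega=\lfloor z\rfloor$ w.h.p. The upper density of the other values of $n$ tends to zero with $\varepsilon$.

The known efficient bounds are far from (1). For $p=1/2$, Wilf's lower bound tends to $2$ and a recent Laplacian variant tends to $2+\sqrt2$ [10], while the Lovász theta function is $(1+o(1))\sqrt n$ [11]. The semidefinite Lovász–Schrijver hierarchy needs $\Theta(\log n)$ rounds [12], and sums of squares of degree $o(\log n)$ give only $n^{1/2-o(1)}$ [13]. The result closest in form to ours is that of Krivelevich and Sudakov [14], by which the spectral radius of a sparse random graph is asymptotically the larger of a global term and a local one. We know of no earlier analysis of Theorem 1 on random graphs with growing $k$.

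In this paper we show that the hierarchy has a sharp threshold at $\kappa=\omega/2+O(1)$. The following statements hold w.h.p.

- For $k\le\kappa-\varepsilon$, we have $U_k=k+(1+o(1))np^k$ and $B_k\le k+O(1)$, so both bounds miss $\omega$ by at least a constant factor (Theorems 2 and 3).
- For $\kappa+\varepsilon\le k\le\omega$, we have $\lfloor U_k\rfloor=\omega$ (Theorem 2).
- For generic $n$ and $\kappa+\varepsilon\le k\le(1+o(1))L$, both bounds are within $n^{-c}$ of $\omega$ for a constant $c>0$, and the Perron eigenvector concentrates on one maximum clique (Theorem 4). This happens although the expected number of cliques of that size is a positive power of $n$.

Degree estimates do not suffice here, because near the threshold a $k$-clique may have many more extensions than the average. We instead separate the neighbourhoods of the largest cliques from the rest of $H_k$, bound the spectral radius of the rest by counting walks, and glue the pieces with a polynomially small error. Implied constants may depend on all fixed parameters.

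## 2 A Reformulation of the Spectral Radius

Throughout, $r=k+1$. Let $\mathcal F$ be a finite family of $r$-sets, and let $\partial\mathcal F$ be the family of their $k$-subsets. The *spectral radius* of $\mathcal F$ is
$$\lambda(\mathcal F)=\max_{\mathbf x\ge0,\ \mathbf x\neq0}\ \frac{r\sum_{T\in\mathcal F}\prod_{v\in T}x_{T-v}}{\sum_Sx_S^r},\tag{2}$$
where $\mathbf x$ is indexed by $k$-sets, and $\lambda(\emptyset)=0$. For the family of all $r$-cliques this is $\lambda_k$. A maximizer with $\sum_Sx_S^r=1$ is a Perron eigenvector. With $\lambda=\lambda(\mathcal F)$, it satisfies
$$\lambda x_S^k=\sum_{v:\,S+v\in\mathcal F}\ \prod_{u\in S}x_{S+v-u}.\tag{3}$$
It therefore defines a probability distribution $\mu$ on $\mathcal F$ with
$$\mu(T)=\frac r\lambda\prod_{v\in T}x_{T-v},\qquad\sum_{T\supset S}\mu(T)=r\,x_S^r.\tag{4}$$
The *mass* of a family $\mathcal S$ of $k$-sets is $\sum_{S\in\mathcal S}x_S^r$. By (4), it is at most the $\mu$-probability of containing a member of $\mathcal S$.

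A *kernel* is a function $q(v|S)\ge0$ with $\sum_vq(v|S)\le1$ for every $k$-set $S$. We write
$$\bar q(T)=\prod_{v\in T}q(v|T-v)^{1/r}.$$
Kernels are the weighted incidence matrices of Lu and Man [15], and the next lemma restates their method.

**Lemma 1.** *(a) Every kernel satisfies $\sum_T\mu(T)\,\lambda\bar q(T)\le1$. In particular, if $\bar q\ge1/\Lambda$ on $\mathcal F$, then $\lambda(\mathcal F)\le\Lambda$.*

*(b) Some kernel satisfies $\bar q\ge1/\lambda(\mathcal F)$ on $\mathcal F$.*

*Proof.* By the AM–GM inequality, $\mu(T)\lambda\bar q(T)\le\sum_{v\in T}x_{T-v}^r\,q(v|T-v)$. Summing over $T$ gives (a). For (b), treat each connected component of the hypergraph separately. A component has a positive Perron eigenvector [16]. By (4), the kernel $q(v|S)=\mu(S+v)/(rx_S^r)$ makes $\bar q$ equal to the reciprocal of its spectral radius. ∎

We will use the following special case. Suppose that each $S\in\partial\mathcal F$ lies in at most $D$ members of $\mathcal F$ and has a *list* of at most $\Lambda$ vertices, where $\Lambda\ge1$. Suppose also that, for each $T\in\mathcal F$, all but at most $t$ vertices $v\in T$ are on the list of $T-v$. Give weight $(1-1/L)/\Lambda$ to each listed vertex, and a further $1/(LD)$ to each $v$ with $S+v\in\mathcal F$. Lemma 1 yields
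$$\lambda(\mathcal F)\le\frac{\Lambda}{1-1/L}\,(LD)^{t/r}.\tag{5}$$

Next we pass to entropy, in the manner of Chao and Yu [17,18]. Let $(X_1,\dots,X_r)$ be a sample from $\mu$ in uniformly random order, and put $h_j=\mathbb H(X_{j+1}\mid X_1,\dots,X_j)$, with natural logarithms. By (4), the set $\{X_1,\dots,X_k\}$ has law $(x_S^r)$. For each $T$ in the support of $\mu$, the conditional probabilities of $v$ given $T-v$ have geometric mean $1/\lambda$. Hence $h_k=\ln\lambda$.

**Lemma 2.** *There are at least $\lambda(\mathcal F)^m$ sequences of length $k+m$ in which any $r$ consecutive terms form a member of $\mathcal F$.*

*Proof.* Extend $X_1,\dots,X_r$ to a stationary Markov chain of order $k$. Its first $k+m$ terms form such a sequence and have entropy at least $mh_k$. ∎

We also need the monotonicity of $U_k$, conjectured in [3]. It is a direct application of the mixture argument of [18], which we include for completeness.

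**Lemma 3.** *$U_k\le U_{k-1}$ for $2\le k\le\omega$.*

*Proof.* We may assume $k<\omega$. Take for $\mathcal F$ all the $r$-cliques. By an independent coin, let $Y=X_r$ with probability $\lambda_k/(1+\lambda_k)$, and $Y=X_k$ otherwise. Then
$$h_{k-1}=\mathbb H(Y\mid X_1,\dots,X_{k-1})\ge\mathbb H(Y\mid X_1,\dots,X_k)=\ln(1+\lambda_k).$$
Let $q$ be the kernel of Lemma 1(b) for the $k$-cliques. Gibbs' inequality and symmetry give $h_{k-1}\le-\mathbb E\ln\bar q(\{X_1,\dots,X_k\})\le\ln\lambda_{k-1}$. ∎

For a vertex set $C$, let $g(C)$ be the number of nonadjacent pairs in $C$, and let $\nu(C)$ be the largest number of disjoint such pairs.

**Lemma 4.** *If $4k/3<|C|\le5k/2$, the family of $r$-cliques inside $C$ has spectral radius at most $\Lambda=|C|-k-\nu(C)/2$.*

*Proof.* Note that $0<\Lambda\le3k/2$. Fix $\nu(C)$ disjoint nonadjacent pairs. Give their vertices weight $3/4$, and the other vertices of $C$ weight $1$. Let $S\subseteq C$ be a $k$-clique with $i$ paired vertices. The vertices of $C$ that are neither in $S$ nor paired with a vertex of $S$ have total weight $\Lambda-i/2$. Let $q(\cdot|S)$ be proportional to the weight on these vertices. If an $r$-clique $T$ has $j$ paired vertices, AM–GM gives
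$$\frac1{\bar q(T)}\le\Big(\frac43\Big)^{j/r}\Big(\Lambda-\frac{jk}{2r}\Big)\le\Lambda\exp\Big(\frac jr\Big(\ln\frac43-\frac k{2\Lambda}\Big)\Big)\le\Lambda .$$
The claim follows from Lemma 1. ∎

## 3 Near-Cliques in Random Graphs

Put $\delta=L^{-1/10}$. A vertex set $Q$ is a *near-clique* if each of its vertices is nonadjacent to at most $\delta|Q|$ others in $Q$. The next lemma is the container algorithm of Kleitman and Winston [19]. See [20] for a similar use.

**Lemma 5.** *Let $W$ be a vertex set. To each nonempty clique $T\subseteq W$ one can assign a fingerprint $F\subseteq T$ with $|F|\le\delta^{-1}\ln|W|$, and a near-clique $Q$, its container, with $T\subseteq Q\subseteq W$. The container is determined by $F$ and $G[W]$. Removing from $T$ a vertex outside $F$ changes neither $F$ nor $Q$.*

*Proof.* Start with $Q=W$ and $F=\emptyset$. While $Q$ is not a near-clique, take the first $v\in Q$ with more than $\delta|Q|$ non-neighbours in $Q$. If $v\notin T$, delete it from $Q$. If $v\in T$, add it to $F$ and delete its non-neighbours from $Q$. Each addition to $F$ multiplies $|Q|$ by less than $1-\delta$. The run is the same for every set between the final $F$ and $T$. ∎

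**Lemma 6.** *Fix $0<\eta\le1/10$. The following hold w.h.p.*

1. *Every set of $j\le3L$ vertices has at most $np^j+O(L\sqrt{np^j}+L^2)$ common neighbours.*
2. *For all $j\le3L/2$, the number of $j$-cliques is $(1+o(1))\binom njp^{\binom j2}$.*
3. *For any two sets of $\lfloor L^2\rfloor$ vertices, at most a fraction $p+o(1)$ of the pairs in their product are adjacent.*
4. *If $|C|\le3L$, then $|C|\le z+\varepsilon/2+A_0\,\nu(C)^{1/4}(g(C)/L)^{3/4}$, where $A_0$ depends only on $p$.*
5. *Every near-clique has at most $(2+o(1))L$ vertices.*
6. *Two near-cliques with more than $(2-\eta)L$ vertices each share at most $3\eta L$ or at least $(2-3\eta)L$ vertices.*

*Proof.* Items 1 and 3 follow from the Bernstein and Hoeffding inequalities, with union bounds over $e^{O(L^2)}$ and $e^{O(L^3)}$ choices. In item 2, the variance divided by the squared mean is at most $\sum_{i=2}^j(j^2/n)^ib^{\binom i2}\le n^{-1/2+o(1)}$, so Chebyshev's inequality applies.

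For item 4, the expected number $E_m$ of $m$-cliques satisfies
$$E_m\le\Big(\frac{2L}m\,p^{(m-z)/2}\Big)^m.\tag{6}$$
Thus $E_m\le n^{-(m-z)/2}$ for $m\ge z+\varepsilon/2$, which settles the case $\nu=0$. If $\nu\ge1$, some $2\nu$ vertices meet all $g$ nonadjacent pairs. The expected number of sets with parameters $m,\nu,g$ is therefore at most
$$E_m\,(3L)^{2\nu}(6eb\nu L/g)^g.$$
Put $y=g/(\nu L)\in[1/L,6]$. The logarithm of the factor after $E_m$ is $2\nu\ln(3L)+\nu Ly\ln(6eb/y)=O(\nu Ly^{3/4})$. For a suitable $A_0$, each of the $O(L^4)$ triples that violate item 4 thus contributes at most $n^{-\varepsilon/4}$.

By item 4, a set of at most $3L$ vertices with $O(\delta L^2)$ nonadjacent pairs has size at most $2L+O(\delta^{3/4}L)$. By averaging, a near-clique with more than $3L$ vertices would contain such a set of size $\lfloor3L\rfloor$. This proves item 5.

For item 6, put $\varphi(a)=a(2-a)/2$. The expected number of pairs of near-cliques with sizes $a_1L,a_2L\le3L$ and intersection $a_0L$ is at most
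$$b^{(\varphi(a_1)+\varphi(a_2)-\varphi(a_0)+o(1))L^2}.$$
In the excluded range, $\varphi(a_1),\varphi(a_2)\le\eta$ and $\varphi(a_0)\ge5\eta/2$. ∎

Item 6 is an overlap gap of the kind familiar from [21]. It allows us to group the largest near-cliques.

**Lemma 7.** *For every sufficiently small constant $\eta>0$, w.h.p. there is a collection of vertex sets, called islands, with the following properties.*

*(a) Every near-clique with more than $(2-\eta)L$ vertices lies in an island.*

*(b) Every island has between $(2-\eta)L$ and $(2+\eta)L$ vertices, and two islands share at most $7\eta L$ vertices.*

*(c) A vertex outside an island has at most $(2-3\eta)L$ neighbours in it.*

*(d) Every island $C$ satisfies $|C|\le z+\varepsilon/2+\varepsilon\nu(C)/8$.*

*Proof.* Take a maximal collection of near-cliques $Q_i$ with more than $(2-\eta)L$ vertices and pairwise intersections at most $3\eta L$. Let the island $C_i\supseteq Q_i$ consist of all vertices with at most $4\eta L$ non-neighbours in $Q_i$.

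By maximality and Lemma 6(5,6), a near-clique as in (a) contains all but $(3\eta+o(1))L$ vertices of some $Q_i$. It therefore lies in $C_i$.

If $|C_i|>(2+\eta)L$, a set of size $\lceil(2+\eta)L\rceil$ between $Q_i$ and $C_i$ has at most $13\eta^2L^2$ nonadjacent pairs. By Lemma 6(4) its size is at most $2L+10A_0\eta^{3/2}L$, which is false for small $\eta$. Hence $|C_i|\le(2+\eta)L$ and $|C_i\setminus Q_i|\le2\eta L$, and (b) and (c) follow.

Finally, each vertex of $C_i$ has at most $6\eta L$ non-neighbours in $C_i$. So $g(C_i)\le12\eta L\,\nu(C_i)$, and Lemma 6(4) gives (d) for small $\eta$. ∎

## 4 The Threshold for the Upper Bound

**Theorem 2 (Upper Bound).** *The following hold w.h.p.*

*(a) $U_k=k+(1+o(1))np^k$, uniformly for $1\le k\le\kappa$.*

*(b) $\omega\le U_k\le\omega+\frac12+o(1)$, uniformly for $\kappa+\varepsilon\le k\le\omega$.*

*Consequently, the first $k$ with $\lfloor U_k\rfloor=\omega$ satisfies $\kappa-\varepsilon<k\le\lceil\kappa+\varepsilon\rceil$.*

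The proof needs three lemmas. Put $\ell=\lceil L^{1/5}\rceil$. Call an $r$-clique $T$ *$\Lambda$-thin* if, for every $v\in T$ and every near-clique $Q\ni v$ with $|T\setminus Q|\le\ell$, the set $T-v$ has at most $\Lambda$ common neighbours in $Q$. A thin clique remains thin in every induced subgraph that contains it.

As in the trace method [22], we classify the steps of a walk as new or old. Containers limit the old steps while few new vertices have appeared. Once many have appeared, almost no old vertex is adjacent to all of them.

**Lemma 8.** *Let $k=(1+o(1))L$ with $np^k\le L^3$, and let $\Lambda=\Lambda(n)\ge\max\{np^k,L/2\}$. With probability at least $1-1/n$, the family of $\Lambda$-thin $r$-cliques has spectral radius at most $(1+o(1))\Lambda$.*

*Proof.* A *walk* is a sequence of vertices in which any $r$ consecutive terms, called a *window*, form an $r$-clique. It is *admissible* if all its windows are $\Lambda$-thin in the subgraph induced by its vertices. Let $Z_j$ be the number of admissible walks of length $k+j\ell$, where $Z_0$ counts the ordered $k$-cliques. We consider $j\le J=\lceil L^3\rceil$, so all walks have at most $M=L^4$ terms. We claim that
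$$\mathbb EZ_{j+1}\le\big((1+o(1))\Lambda\big)^\ell\,\mathbb EZ_j.\tag{7}$$

Fix a sequence of length $k+j\ell$ with vertex set $W$, and condition on a graph $G[W]$ that makes it an admissible walk. Let $W_0$ be the set of its last $k$ terms. In an extension by $\ell$ terms, the added vertices lie in one window, so they are distinct and pairwise adjacent. Call them *old* if they lie in $W$, and *new* otherwise.

Put $s=\lceil\ln^2L\rceil$. The *head* of the extension ends with its $s$th new vertex, or is the whole extension if there are fewer than $s$. The rest is the *tail*. If the head has $s$ new vertices, a *witness* is a vertex of $W\setminus W_0$, not in the head, that is adjacent to all of them.

First we count the extensions with at least $\ell$ witnesses. Each new vertex must be adjacent to its $k$ predecessors, and $\ell$ witnesses require $s\ell$ further edges. All these pairs are distinct, and none lies inside $W$. The expected number of such extensions is at most
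$$(np^k+M)^\ell(Mp^s)^\ell\le1.$$

For any other admissible extension, let $T$ be the window ending with the head, and let $Q$ be the container of $T\cap W$ in $W$. Fix $Q$, the length of the head, and the positions of its new vertices. By Lemma 5, the number of choices is at most
$$(M+1)^{\delta^{-1}\ln M}\,\ell\,(\ell+1)^s=e^{o(\ell)}.$$
Now add one term at a time, conditioning on the subgraph induced by the vertices met so far.

- The expected number of possible new vertices is at most $np^k\le\Lambda$.
- An old vertex in the head lies in $Q$. If it is the $i$th term of a head of length $a$, the window ending with it has at most $a-i$ vertices outside $T$ and at most $i$ new vertices. It thus has at most $\ell$ vertices outside $Q$, and admissibility leaves at most $\Lambda$ choices.
- An old vertex in the tail is a witness or one of the first $\ell$ terms of $W_0$. This leaves at most $2\ell$ choices.

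In the last two cases the set of choices is determined by the subgraph already exposed. Each step therefore multiplies the expected count by at most $\Lambda+2\ell$. This proves (7).

By Markov's inequality, $Z_J\le n^{k+1}((1+o(1))\Lambda)^{J\ell}$ with probability at least $1-1/n$. Walks whose windows are thin in $G$ are admissible, and $n^{k+1}=e^{o(J\ell)}$. Lemma 2 completes the proof. ∎

For the next two lemmas, assume that
$$\kappa+\varepsilon\le k\le(1+o(1))L,\tag{8}$$
so that $np^k\le p^\varepsilon L$. Fix $\eta\le\min\{1/10,1-p^\varepsilon\}$ small enough for Lemma 7. The *depth* of a set $T$ with respect to $C$ is $|T\setminus C|$. Let $\mathcal F(C,R)$ be the family of $r$-cliques of depth less than $R$, and let $\mathcal O$ be the family of $r$-cliques contained in no island.

**Lemma 9.** *The following hold w.h.p.*

*(a) $\lambda(\mathcal O)\le(1-\eta+o(1))L$.*

*(b) Every island satisfies $\lambda(\mathcal F(C,1))\le\omega-k+\frac12$.*

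*(c) If $n$ is generic, every maximum clique is an island, and every other island satisfies $\lambda(\mathcal F(C,1))\le\omega-k-\frac12$.*

*Proof.* Let $T\in\mathcal O$, and let $v$ and $Q$ be as in the definition of thinness. At least $k-\ell$ vertices of $T-v$ lie in $Q$. If $|Q|\le(2-\eta)L$, then $T-v$ has at most $(2-\eta)L-k+\ell$ common neighbours in $Q$. Otherwise $Q$ lies in an island $C$. Then $T$ has a vertex outside $C$, necessarily different from $v$, and Lemma 7(c) gives the same bound. Since $np^k\le(1-\eta)L$, Lemma 8 proves (a).

Let $C$ be an island with $\omega+s$ vertices, and put $\nu=\nu(C)$. By Lemma 4,
$$\lambda(\mathcal F(C,1))\le\omega-k+s-\nu/2.$$
If $s\ge2$, then (1) and Lemma 7(d) give $\varepsilon\nu/8\ge s-1-\varepsilon\ge\varepsilon s/2$, so $\nu\ge4s$. If $s=1$, then $\nu\ge1$. This proves (b).

For generic $n$ we have $\omega\ge z-1+\varepsilon$, so $\nu\ge4s$ also when $s=1$. The bound in (c) then holds unless $s=\nu=0$, that is, unless $C$ is a maximum clique. Every maximum clique lies in an island. That island has spectral radius at least $\omega-k$, so it is the clique itself. ∎

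We now glue kernels with a partition of unity, in analogy with the localization formula for Schrödinger operators [23]. Put
$$\Lambda_0=(1-\eta/2)L,\qquad\tau_R=(R+1)^{-\eta r/3}.$$

**Lemma 10.** *W.h.p., for any positive integers $R_C$, one for each island and all at most a given constant, there is a kernel $q$ with*
$$\bar q(T)\ge\frac{1-\tau_{R_C}}{\max\{\lambda(\mathcal F(C,R_C)),\Lambda_0\}}\qquad\text{for }T\in\mathcal F(C,R_C),$$
*and with $\bar q(T)\ge1/\Lambda_0$ for all other $r$-cliques.*

*Proof.* Let $q_C$ and $q_{\mathcal O}$ be the kernels of Lemma 1(b) for $\mathcal F(C,R_C)$ and $\mathcal O$. By Lemma 9(a), $e^{-\eta/3}\bar q_{\mathcal O}\ge1/\Lambda_0$ on $\mathcal O$. Define
$$\phi_C(t)=\exp\Big(-\frac{\eta r}3\sum_{t<i\le R_C}\frac1i\Big).$$
This function is nondecreasing, equals $1$ for $t\ge R_C$, and satisfies $\phi_C(0)\le\tau_{R_C}$.

By Lemma 7(b), a set of $k$ or $r$ vertices has bounded depth with respect to at most one island. If $S$ has depth $t<R_C$ with respect to $C$, put
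$$q(\cdot|S)=(1-\phi_C(t))\,q_C(\cdot|S)+\phi_C(t)\,q_{\mathcal O}(\cdot|S).$$
For all other $S$ put $q(\cdot|S)=q_{\mathcal O}(\cdot|S)$.

If $T\subseteq C$, then $\bar q(T)\ge(1-\tau_{R_C})\bar q_C(T)$. Suppose that $T$ has depth $1\le t\le R_C$. Then $T\in\mathcal O$. Exactly $t$ of its $k$-subsets have depth $t-1$, and the others have depth $t$. The geometric mean is superadditive, so
$$\bar q(T)\ge(1-\phi_C(t))\,\bar q_C(T)+\phi_C(t)\,e^{-\eta/3}\,\bar q_{\mathcal O}(T).$$
This gives the required bound both for $t<R_C$ and for $t=R_C$. Every remaining $T$ lies in $\mathcal O$ and has $\bar q(T)=\bar q_{\mathcal O}(T)$. ∎

*Proof (Theorem 2).* (a) The constant vector in (2) and Lemma 6(2) give $\lambda_k\ge(1-o(1))np^k$. If $np^k\ge L^3$, the matching upper bound follows from Lemma 6(1) and the kernel that is uniform on common neighbours. There remain $O(\ln L)$ levels with $L\le np^k\le L^3$. At these levels Lemma 6(5) shows that every $r$-clique is $(1+o(1))L$-thin, so Lemma 8 applies with $\Lambda=(1+o(1))np^k$.

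(b) By Lemma 3 it suffices to take $k=\lceil\kappa+\varepsilon\rceil$. Apply Lemma 10 with all $R_C=1$. Since $\Lambda_0<\omega-k-1$, Lemmas 1 and 9(b) give
$$\lambda_k\le\frac{\omega-k+\frac12}{1-\tau_1},\qquad\tau_1=n^{-\Omega(1)}.$$

Finally, for $k\le\kappa-\varepsilon$, part (a) gives $U_k\ge(1+b^\varepsilon-o(1))L>\omega+1$. ∎

Theorem 2 also has a purely combinatorial consequence. Taking a constant vector in (2) shows that w.h.p., for $\kappa+\varepsilon\le k<\omega$, every family $\mathcal F$ of $(k+1)$-cliques satisfies
$$(k+1)|\mathcal F|\le\big(\omega-k+\tfrac12+o(1)\big)|\partial\mathcal F|.$$
The subsets of a maximum clique attain the factor $\omega-k$. It follows that repeatedly deleting a $k$-clique with at most $\omega-k$ remaining extensions, together with those extensions, removes all $(k+1)$-cliques.

## 5 The Lower Bound Below the Threshold

**Theorem 3 (Lower Bound).** *W.h.p., $B_k\le k+O(1)$ for all $1\le k\le\kappa-\varepsilon$ and every Perron eigenvector.*

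We first show that small families cannot have a large spectral radius. The leave-one-out argument is that of stable compression schemes [24].

**Lemma 11.** *W.h.p., whenever $L\le np^k\le L^3$, every family $\mathcal B$ of $e^{O(L\ln L)}$ $r$-cliques satisfies $\lambda(\mathcal B)\le(1+o(1))L$.*

*Proof.* Given $S\in\mathcal B\cup\partial\mathcal B$, run the following procedure, starting with $\mathcal B'=\mathcal B$. Call a vertex *popular* if it lies in at least a fraction $e^{-\ln^3L}$ of the members of $\mathcal B'$. While $S$ has an unpopular vertex, mark the first one and keep in $\mathcal B'$ only the members containing it.

The family $\mathcal B'$ stays nonempty, so $O(L/\ln^2L)$ vertices are marked. At the end $S$ lies in the set $W$ of popular vertices, and $|W|\le re^{\ln^3L}$. Let $Q(S)$ be the container of $S$ in $W$, and mark its fingerprint too. The total number of marks is still $O(L/\ln^2L)$.

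Give each $S\in\partial\mathcal B$ the list $Q(S)\setminus S$, which has at most $(1+o(1))L$ vertices by Lemma 6(5). If $v\in T\in\mathcal B$ is unmarked, the runs for $T$ and $T-v$ coincide, so $v$ is on the list of $T-v$. Now apply (5) with $D=2L^3$. ∎

*Proof (Theorem 3).* Write $\lambda=\lambda_k$. By Theorem 2(a), $\lambda=(1+o(1))np^k\ge(b^\varepsilon-o(1))L$.

*Case 1: $np^k\le L^3$.* Let $\mathcal S_0=\{S:x_S\ge1/(L\lambda)\}$, so that $|\mathcal S_0|\le(L\lambda)^r$. Let $\mathcal B_j$ be the family of $r$-cliques containing a member of $\mathcal S_j$, put $\mathcal S_{j+1}=\mathcal S_j\cup\partial\mathcal B_j$, and let $m_j$ be the mass of $\mathcal S_j$. By Lemma 6(1), $|\mathcal B_j|\le e^{O(L\ln L)}$ for $j\le L$. By (4), (2) and Lemma 11,
$$\lambda m_j\le\lambda\mu(\mathcal B_j)\le\lambda(\mathcal B_j)\,m_{j+1}\le(1+o(1))L\,m_{j+1}.$$
Thus $m_j\le b^{-\varepsilon/2}m_{j+1}$ for $j\le L$, and $m_0=o(1)$. It follows that $\|\mathbf x\|_k^k\ge(1-m_0)L\lambda$. Hence $\psi_k(B_k)\le2/L<1/2\le\psi_k(k+1)$, and $B_k<k+1$.

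*Case 2: $np^k>L^3$.* Fix $0\le j<k$. Given $X_1,\dots,X_j$, all later variables have the same conditional law $\xi$. Call $v$ *heavy* if $\xi(v)\ge L^{-2}$, and let $a$ be the overall probability that $X_r$ is heavy. There are at most $L^2$ heavy vertices, and each $k$-clique has at most $2\lambda$ extensions. Therefore
$$\ln\lambda=h_k\le\ln2+a\ln L^2+(1-a)\ln(2\lambda),$$
which gives $a=O(1/\ln L)$.

The part of $\xi$ outside the heavy vertices is dominated by a convex combination of uniform distributions on sets of size $\lfloor L^2\rfloor$. By Lemma 6(3), two conditionally independent samples from $\xi$ are adjacent with overall probability at most $p+2a+o(1)\le p_1$, where $p_1=(1+p)/2$.

On the other hand, $X_{j+1}$ and $X_{j+2}$ are always adjacent. By data processing and Jensen's inequality, their conditional mutual information $h_j-h_{j+1}$ is at least $\ln(1/p_1)$. A second application of Jensen's inequality gives
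$$\ln\|\mathbf x\|_k^r\ge\frac{\mathbb H(\{X_1,\dots,X_k\})}k=\frac{h_0+\dots+h_{k-1}-\ln k!}k\ge\ln\lambda+\frac r2\ln\frac1{p_1}-\frac{\ln k!}k .$$
So $\psi_k(B_k)\le(k!)^{1/k}p_1^{r/2}$. Since $\psi_k(y)\ge(k!)^{1/k}(1-k/y)$, we obtain $B_k\le k/(1-p_1^{r/2})=k+O(1)$. ∎

## 6 Localization of the Perron Eigenvector

**Theorem 4 (Localization).** *There is $c=c(p,\varepsilon)>0$ with the following property. Let $n$ be generic and let $k=k(n)$ satisfy $\kappa+\varepsilon\le k\le(1+o(1))L$. W.h.p. there is a maximum clique $K^*$ such that, for every Perron eigenvector $\mathbf x$ of $H_k$,*
$$\sum_{S\subset K^*}x_S^{k+1}\ge1-n^{-c}\qquad\text{and}\qquad\omega-n^{-c}\le B_k\le\omega\le U_k\le\omega+n^{-c}.$$

Taken alone, all maximum cliques have the same spectral radius $\omega-k$. We will show that their surroundings break the tie by more than the gluing error of Lemma 10.

Put $w=\lfloor z\rfloor$, and fix an integer $R\ge2$ and a constant $1<\theta<2$. For a $w$-clique $K$ of a graph $\Gamma$, let $\lambda(K,\Gamma)$ be the spectral radius of the family $\mathcal F(K,R)$ formed in $\Gamma$. Call $K$ *tame* if every vertex outside $K$ has at most $\theta L$ neighbours in $K$, and every set of at least $k-R$ vertices has at most $L^3$ common neighbours.

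Let $K$ be tame, and let $N\subseteq K$ have at most $d$ vertices, where $d\ge k$. The number of $k$-cliques $S$ of depth less than $R$ with $S\cap K\subseteq N$ is at most
$$\sum_{t<R}\binom d{k-t}L^{3t}\le L^{O(1)}\binom dk.\tag{9}$$

**Lemma 12.** *Let $K$ be tame, and let $\mathbf x$ be a Perron eigenvector of $\mathcal F(K,R)$ with largest entry $Y$. Then $\lambda(K,\Gamma)=w-k+o(1)$, the average of $x_S$ over $S\in\binom Kk$ is $(1-o(1))Y$, and $Y^r=n^{o(1)}/\binom wk$.*

*Proof.* Write $\lambda=\lambda(K,\Gamma)\ge w-k$. Let $Y_t$ be the largest entry at depth $t$, or $0$ if there is none, so that $Y_R=0$. A $k$-clique of depth $1\le t<R$ has at most $\theta L-k+t\le a\lambda$ extensions by a vertex of $K$, for a constant $a<1$. Hence (3) gives
$$\lambda Y_t^k\le a\lambda\,Y_t^{k-t}Y_{t-1}^t+L^3\,Y_t^tY_{t+1}^{k-t}.$$
Put $a_1=((1+a)/2)^{1/R}<1$. If $Y_t>0$ and $Y_{t+1}\le a_1Y_t$, the last term is $o(Y_t^k)$, and it follows that $Y_t\le a_1Y_{t-1}$. By downward induction, $Y=Y_0$ and $Y_1\le a_1Y$.

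Let $P$ be the transition matrix of the simple random walk on the Johnson graph on $\binom Kk$, and put $u_S=x_S^k$ for $S\subset K$. By (3) and AM–GM,
$$\lambda u_S\le(w-k)(P\mathbf u)_S+L^3a_1^kY^k.$$
At a largest entry this gives $\lambda\le w-k+o(1)$. It also gives $\mathbf u\le P\mathbf u+n^{-\Omega(1)}Y^k$ entrywise.

The nontrivial eigenvalues of $P$ are $1-i(w-i+1)/(k(w-k))$ for $1\le i\le\min\{k,w-k\}$ [25], and they have modulus at most $1-1/L$. After $\lceil L^3\rceil$ steps the walk is therefore within $o(1)$ of uniform in total variation. Iterating the inequality that many times shows that the average of $\mathbf u$ is $(1-o(1))Y^k$.

This proves the claim about the average of $\mathbf x$, and gives $Y^r\le(1+o(1))/\binom wk$. The lower bound on $Y^r$ follows from (9) with $N=K$. ∎

Next we measure the effect of one outside vertex. For a constant $1<\alpha<2$, put
$$f(\alpha)=(\alpha-1)^k\binom{\lfloor\alpha L\rfloor}k\Big/\binom wk.$$

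**Lemma 13.** *Let $u\notin K$ have neighbourhood $N$ in $K$, and put $d=\lfloor\alpha L\rfloor$ and $\Delta=\lambda(K,\Gamma)-\lambda(K,\Gamma-u)$.*

*(a) If $K$ is tame in $\Gamma$ and $|N|\le d$, then $\Delta\le n^{o(1)}f(\alpha)$.*

*(b) If $\Gamma-u$ is given, $K$ is tame in it, and $N$ is a uniformly random $d$-subset of $K$, then $\Delta\ge n^{-o(1)}f(\alpha)$ with probability $1-o(1)$.*

*Proof.* (a) Let $\lambda,\mathbf x,Y,\mu$ refer to $\mathcal F(K,R)$ in $\Gamma$, and let $m$ be the mass of the $k$-sets containing $u$. By (4), $\mu(u\in T)=rm/k$. Using $\mathbf x$ as a test vector for $\Gamma-u$ gives $\Delta\le\lambda rm/k$.

Let $\mathcal L$ be the family of the $k$-sets $T-u$ with $u\in T\in\mathcal F(K,R)$. Each member has fewer than $R$ vertices outside $N$. Apply (5) to $\mathcal L$, with $k$ in place of $r$ and with the lists $N\setminus S$. This gives $\lambda(\mathcal L)\le(\alpha-1+o(1))L$. By (2), Hölder's inequality and (9),
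$$\lambda m=k\sum_{T\ni u}\prod_{v\in T}x_{T-v}\le Y\lambda(\mathcal L)\sum_{S\ni u}x_S^k\le Y\lambda(\mathcal L)\,m^{k/r}\Big(L^{O(1)}\binom dk\Big)^{1/r}.$$
Hence $m\le L^{O(1)}\binom dk(Y\lambda(\mathcal L)/\lambda)^r$, which is at most $n^{o(1)}f(\alpha)$ by Lemma 12.

(b) Now let $\lambda,\mathbf x,Y$ refer to $\Gamma-u$, and let $\bar x$ be the average of $x_S$ over $S\in\binom Nk$. By Lemma 12 and Markov's inequality, $\bar x=(1-o(1))Y$ with probability $1-o(1)$. Extend $\mathbf x$ by the value $y=(d-k)\bar x/\lambda$ on the sets $S'+u$ with $S'\in\binom N{k-1}$. Since $r\binom dk\ge(d-k+1)\binom d{k-1}$, formula (2) gives
$$\Delta\ge\frac{\lambda+r\binom dk\bar xy^k}{1+\binom d{k-1}y^r}-\lambda\ge\frac{\binom d{k-1}\bar xy^k}{1+\binom d{k-1}y^r}.$$
By Lemma 12, the last numerator is $n^{o(1)}f(\alpha)$ and the denominator is $1+o(1)$. ∎

The counting in the next proof is inspired by Ta-Shma's proof of the isolation lemma [26].

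**Lemma 14.** *Let $n$ and $k$ be as in Theorem 4. There is $A=A(p,\varepsilon)$, independent of $R$, such that w.h.p. some maximum clique $K^*$ satisfies $\lambda(K^*,G)\ge\lambda(K,G)+n^{-A}$ for every other maximum clique $K$.*

*Proof.* For constant $2p<\alpha<2$, the probabilities that a $\mathrm{Bin}(w,p)$ variable equals $\lfloor\alpha L\rfloor$, and that it is at least this value, are both $n^{-I(\alpha)+o(1)}$, where
$$I(\alpha)=\alpha\log_b\frac\alpha{2p}+(2-\alpha)\log_b\frac{2-\alpha}{2-2p}.$$
On $[\max\{1,2p\},2]$ this function increases continuously from a value below $1$ to $2$. Choose $\max\{1,2p\}<\alpha_0<\alpha<\beta<2$ with
$$1-\varepsilon/2<I(\alpha_0)<I(\beta)<1.$$
Put $d=\lfloor\beta L\rfloor$ and $\pi=\mathbb P(\mathrm{Bin}(w,p)=d)$, so that $n\pi=n^{\Omega(1)}$. Choose $A$ with $f(\beta)\ge n^{1-A}$ for large $n$, and note that $f(\alpha)\le n^{-\Omega(1)}f(\beta)$.

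For a vertex $u$, let $K_u$ be the lexicographically first $w$-clique of $G-u$ that maximizes $\lambda(K,G-u)$. Call $u$ *decisive* if $K_u$ exists, $u$ has exactly $d$ neighbours in it, and $\lambda(K_u,G)\ge\lambda(K,G)+n^{-A}$ for every other $w$-clique $K$ of $G-u$. We claim that each vertex is decisive with probability at least $(1-o(1))\pi$.

With probability $1-o(1)$, the graph $G-u$ has the following properties.

- It has between $1$ and $n^{1-\varepsilon/2}$ cliques of size $w$, by (1), symmetry and (6).
- Two of them share at most $7\eta L$ vertices, and a vertex outside one of them has at most $(2-3\eta)L$ neighbours in it, by Lemmas 7 and 9(c). Here we take $\eta<(\alpha-\alpha_0)/7$.
- Every set of at least $k-R-1$ vertices has $O(L^2)$ common neighbours, by Lemma 6(1).

Condition on such a graph $G-u$. Then condition on the event, of probability $\pi$, that $u$ has exactly $d$ neighbours in $K_u$. These neighbours form a uniformly random $d$-subset, and the other pairs at $u$ remain independent. For any other $w$-clique of $G-u$, the probability that $u$ has more than $\alpha L$ neighbours in it is at most $n^{-I(\alpha_0)+o(1)}$. With probability $1-o(1)$ this happens for none of them.

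In that case all these cliques are tame in $G$, with $\theta=\max\{\beta,2-3\eta\}$. By Lemma 13, with probability $1-o(1)$, adding $u$ raises the spectral radius of $K_u$ by at least $n^{-o(1)}f(\beta)$, and that of every other one by at most $n^{o(1)}f(\alpha)$. This proves the claim. The number $Z$ of decisive vertices therefore satisfies $\mathbb EZ\ge(1-o(1))n\pi$.

Let $K^*$ maximize $\lambda(K,G)$ among the $w$-cliques of $G$. If there are none, then $Z=0$. Every decisive $u\notin K^*$ has $K_u=K^*$, and so has exactly $d$ neighbours in $K^*$. By Chernoff's inequality and a union bound over all $w$-sets, $Z\le(1+o(1))n\pi$ except with probability $\exp(-n^{\Omega(1)})$.

Together with the bound on $\mathbb EZ$, this shows that $Z\ge n\pi/2>2w$ w.h.p. For every other $w$-clique $K$ there is then a decisive vertex outside $K\cup K^*$, which gives the required inequality. ∎

*Proof (Theorem 4).* Let $\lambda=\lambda_k\ge\omega-k$, and let $\mu$ be the distribution defined by $\mathbf x$. We apply Lemma 10 twice.

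First take all $R_C=1$. By Lemma 9(c), $\bar q\ge(1-\tau_1)/(\omega-k)$ on all $r$-cliques, so $U_k\le\omega+n^{-\Omega(1)}$. Moreover, $\lambda\bar q\ge1-\tau_1$ on all $r$-cliques, and $\lambda\bar q\ge1+\eta/3$ on $\mathcal O$. Lemma 1(a) gives
$$\mu(\mathcal O)\le3\tau_1/\eta=n^{-\Omega(1)}.$$

Next choose a constant $R\ge2$ with $\tau_R\le n^{-A-4}$, which is possible because $A$ does not depend on $R$. Let $K^*$ be given by Lemma 14. Take $R_C=R$ for the maximum cliques and $R_C=1$ for the other islands. Since $\lambda\ge\lambda(K^*,G)$, we have $\lambda\bar q\ge1-\tau_R$ on $\mathcal F(K^*,R)$. By Lemmas 9(c) and 14, $\lambda\bar q\ge1+n^{-A-1}$ on all other $r$-cliques. Lemma 1(a) now gives
$$\mu\big(T\notin\mathcal F(K^*,R)\big)\le\tau_R\,n^{A+1}\le n^{-3}.$$

Measure depth with respect to $K^*$. There are $e^{O(L)}$ $k$-cliques of depth between $1$ and $R-1$. All their extensions lie in $\mathcal O$, so they have mass $n^{-\Omega(1)}$. There are at most $n^k$ of depth at least $R$, and they have mass at most $n^{-3}$. This proves the concentration on $K^*$.

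By Hölder's inequality, a family $\mathcal S$ of mass $m$ contributes at most $m^{k/r}|\mathcal S|^{1/r}$ to $\|\mathbf x\|_k^k$. Summing over the three ranges of depth gives
$$\|\mathbf x\|_k^k\le\binom\omega k^{1/r}+n^{-\Omega(1)}.$$
As $\lambda\ge\omega-k$, it follows that $\psi_k(B_k)\ge(1-n^{-\Omega(1)})\psi_k(\omega)$. Finally, for $k<y\le\omega$,
$$(\ln\psi_k)'(y)=\frac1{y-k}-\frac1k\sum_{j=0}^{k-1}\frac1{y-j}\ge\frac1{y-k}-\frac1{y-k+1}\ge\frac1{\omega^2}.$$
Hence $B_k\ge\omega-n^{-\Omega(1)}$. ∎

## 7 Conclusions

On random graphs of fixed density, the spectral hypergraph bounds are governed by the competition between the average number $np^k$ of extensions of a $k$-clique and the number $\omega-k$ of extensions inside a maximum clique. The rounded upper bound becomes exact where the two cross, at level $\omega/2+O(1)$. For generic $n$, the lower bound jumps there from about $\omega/2$ to $\omega$ within two levels, and the Perron eigenvector singles out one maximum clique.

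The formula of Theorem 2(a) is already visible in the experiments of [3]. For third-order tensors ($k=2$), $n=100$ and $p=0.4,0.5,0.6$, it predicts relative errors $1.40$, $1.96$ and $2.30$. The reported values are $1.34$, $2.00$ and $2.29$.

At the threshold $H_k$ has $n^{(1/2+o(1))L}$ vertices, which matches the total number of cliques to first order in the exponent. Computing the bounds from $H_k$ therefore does not improve on the exponent of exhaustive enumeration. We have not determined the lower bound above the threshold for non-generic $n$, or at levels beyond $(1+o(1))L$. Densities that vary with $n$ also remain open.
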